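# An Infrared Bound and the Exact Minimax Risk for Factor Loadings Assisted by a Regular Homophilous Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $p$ units is observed for a fixed number of periods, together with a logistic latent space network whose positions are the factor loadings. We condition on the degrees and keep them bounded. The homophily matrix is positive definite and of any fixed strength, and the loadings are arbitrary bounded vectors. We prove that the link function alone forces the loadings to be smooth along the network, through a sharp inequality analogous to the infrared bound of statistical mechanics. For $d$-regular networks with $d\ge3$, this gives the minimax risk in closed form, as first $p$ and then the bound on the loadings tend to infinity. Gaussian loadings at the Kesten–Stigum threshold are least favorable. For errors with a separable covariance, one local estimator attains this risk without knowing the factors, the homophily matrix or the covariance. Unobserved assortative structure does not raise the risk. When such structure is allowed and unequal bounded degrees are assigned at random, the exact risk is given by a variational formula.

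*Key words and phrases:* Approximate factor model, infrared bound, Kesten–Stigum threshold, latent space model, minimax risk.

## 1. Introduction

Approximate factor models describe the co-movement of many series through a few common shocks (Chamberlain and Rothschild, 1983; Bai, 2003). Each loading vector is learned from $T$ observations, so loadings are estimated poorly in a short panel. A network on the units can help. Yu et al. (2020) penalize differences between linked loadings. Zhang et al. (2022) join node variables to a latent space network of the kind studied by Hoff et al. (2002) and Ma et al. (2020).

Zhao, Fan and Zhang (n.d.) take the loadings themselves as latent positions, with a homophily matrix $\Omega$ and free degree parameters. For a diagonal error covariance, their joint likelihood estimator has mean squared loading error

$$O_p\{\log^2(p)/(pT)+(\log(p)/T)^{3/2}+1/(pv_p^2)\},$$

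where $v_p$ is the order of the smallest singular value of $\Omega$. Their analysis needs a growing $T$, a dense network and well-spread loadings.

We ask what the network is worth when the panel stays short and each unit has a bounded number of links. Consistency is then impossible, so rates carry no information and the question is the value of the risk. For the model of Zhao, Fan and Zhang with $\Omega\succ0$, conditioned to be $d$-regular with $d\ge3$, we show that the limiting minimax risk over bounded loadings tends, as the bound grows, to

$$R_d=\int \operatorname{tr}\big[\{S+(2\sqrt{d-1}-x)\Omega\}^{-1}\big]\,\mu_d(dx). \tag{1.1}$$

Here $S$ is the Fisher information that a Gaussian panel with known factors carries about one loading vector, and $\mu_d$ is the spectral measure of the $d$-regular tree.

Exact constants of this kind usually come from an assumed ellipsoid, as in Pinsker (1980). On graphs, Kirichenko and van Zanten (2018) assume Laplacian smoothness and obtain minimax rates. We assume no smoothness. Our main finding is that the network model supplies its own constraint, which every configuration of loadings obeys (Theorem 1). The constraint resembles the infrared bound of Fröhlich, Simon and Spencer (1976), which controls the correlations of a lattice ferromagnet for every single-site distribution. Their idea of exploiting positivity across an edge underlies our proof.

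For sparse graphs with node information, the closest published results concern random binary labels. Deshpande et al. (2018) and Lu and Sen (2020) locate the detection threshold, and Mossel et al. (2016) and Yu and Polyanskiy (2022) establish optimality of belief propagation. Our lower bound borrows from this literature the device of revealing the boundary of a neighborhood. The Gaussian tree fields that appear in it are studied by Backhausz and Virág (2017). What is new here is that no deterministic configuration of loadings is harder than these fields, at any fixed degree and homophily strength.

Section 2 gives the model and the estimator, Section 3 the main results, and Section 4 their limits. Unequal degrees and all proofs are in the Supplementary Material that follows.

## 2. Model and Methodology

### 2.1 The model

Fix integers $T\ge r\ge1$. The $p\times T$ panel is

$$Y=BF+\mathcal E,\qquad T^{-1}FF^\top=I_r, \tag{2.1}$$

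with $B$ and $F$ nonrandom. Write $y_i,b_i,e_i$ for the rows of $Y,B,\mathcal E$, viewed as columns, and let $J_p=I_p-\mathbf 1\mathbf 1^\top/p$.

Zhao, Fan and Zhang draw the edges of the adjacency matrix $A$ independently, with log-odds $(J_pB\Omega B^\top J_p)_{ij}+\alpha_i+\alpha_j$. The degree vector $D$ is sufficient for $\alpha$, and we remove $\alpha$ by conditioning on $D$, as in Graham (2017). This also removes the centering. On simple graphs with degrees $D$, the resulting law is exactly

$$\Pr(A=a\mid D)\ \propto\ \prod_{i<j}\kappa_{ij}^{a_{ij}},\qquad \kappa_{ij}=\exp(b_i^\top\Omega b_j)\,G_{ij}, \tag{2.2}$$

with $G_{ij}\equiv1$.

We also allow $G$ to be any unknown positive semidefinite matrix with positive entries. This covers omitted assortative structure, such as $G_{ij}=\exp(s_i^\top s_j)$ for hidden traits $s_i$. The matrix $G$ may be related to $B$ in any way.

The loss is

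$$\mathcal L(\widehat B,B)=\min_{O^\top O=I_r}p^{-1}\|\widehat BO-B\|_F^2 .$$

### 2.2 Estimation

The estimator is kriging with a nugget effect (Cressie, 1993), with graph distance in place of spatial distance. Fix a radius $L$, and let $V_i=\{j:\operatorname{dist}(i,j)\le L\}$ and $\tilde y_i=y_i-\bar y$.

1. For $0\le\ell\le2L$, let $\widehat C_\ell$ be the average of $\tilde y_i\tilde y_j^\top$ over ordered pairs at distance $\ell$, or zero if there are none.
2. Estimate the error covariance by $\widehat\Psi=\sum_{\ell=0}^L(-1)^\ell\binom L\ell\widehat C_\ell$.
3. Form the block matrix $(\widehat C_{\operatorname{dist}(j,k)})_{j,k\in V_i}$, raise any eigenvalue below $1/L$ to $1/L$, and call the result $\widehat{\mathbf C}_i$. Set $\widehat y_i=y_i-\widehat\Psi\,[\widehat{\mathbf C}_i^{-1}\tilde y_{V_i}]_i$, where $[\cdot]_i$ selects the block of unit $i$.
4. Let $\widehat Y$ have rows $\widehat y_i^\top$. Write a best rank-$r$ approximation of $\widehat Y$ as $\widehat B\widehat F$, with $\widehat F\widehat F^\top=TI_r$. Project $\widehat B$ onto the Frobenius ball of radius $L\sqrt p$ to obtain $\widehat B_L$.

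Only $Y$, $A$, $r$ and $L$ are used. For fixed $L$ and bounded degrees, the cost is linear in $p$.

## 3. Theoretical Properties

**Assumption 1.** The vector $D$ is a uniformly random permutation of a list of $p$ integers in $\{0,\dots,\Delta\}$ with even sum. The empirical law of the list converges to $\pi$, and $\pi(\{2,\dots,\Delta\})>0$.

**Assumption 2.** The errors are $\mathcal E=\Sigma_e^{1/2}U\Psi^{1/2}$. The entries of $U$ are independent of each other and of $A$, with mean zero, variance one and fourth moment at most $M$. Moreover $\operatorname{tr}\Sigma_e=p$, $\|\Sigma_e\|_2\le M$, and the eigenvalues of $\Psi$ lie in $[1/M,M]$.

**Assumption 3.** We have $\max_i\|b_i\|_2\le M$. The eigenvalues of the symmetric matrix $\Omega$ lie in $[1/M,M]$. The matrix $G$ is positive semidefinite with entries in $[1/M,M]$.

For a regular network, Assumption 1 involves no randomization. Assumption 2 permits serial and cross-sectional correlation, with no sparsity.

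Fix $F,\Psi,\Omega$ and put $S=F\Psi^{-1}F^\top$. Let $\mathcal P_+(M)$ contain all choices of $B$, $G$, $\Sigma_e$ and the law of $U$ that satisfy Assumptions 2 and 3. Let $\mathcal P_0(M)$ be the subclass with $G_{ij}\equiv1$.

For a symmetric matrix $\kappa$ with positive entries, there is a unique positive vector $w$ such that $K_{ij}=w_i\kappa_{ij}w_j$ has all row means equal to one (Sinkhorn, 1964). Replacing $\kappa$ by $K$ leaves (2.2) unchanged. Let $\Pi_\theta$ be the eigenprojections of the stochastic matrix $P=K/p$. The *profile* of $(B,G)$ is the matrix-valued measure

$$W=\sum_\theta p^{-1}B^\top J_p\Pi_\theta J_pB\ \delta_\theta,\qquad \Gamma_\ell=\int\theta^\ell\,W(d\theta).$$

By Lemma 3 below, $\Gamma_\ell$ is asymptotically the covariance between loadings at graph distance $\ell$.

**Theorem 1 (infrared bound).** *Let $\Omega\succ0$.*

*(i) For every $p$, every $B$, and every positive semidefinite $G$ with positive entries, the profile is carried by $(0,1)$ and satisfies*

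$$\int(\theta^{-1}-\theta)\,W(d\theta)\preceq\Omega^{-1}. \tag{3.1}$$

*(ii) Let $\mathcal W$ be the set of positive semidefinite matrix measures with finite support in $(0,1)$ that satisfy (3.1). Every member of $\mathcal W$ is a weak limit of such profiles.*

So loadings can have a large variance only in components with $\theta$ near one, which vary slowly along the network. Almost no mass can lie near $\theta=0$. This is why Step 2 of the estimator separates signal from noise even when $T=1$.

Put $z_0=2\sqrt{d-1}$ and

$$g_d(s)=\frac{2(d-1)}{(d-2)(s+z_0)+d\sqrt{s^2+2z_0s}} .$$

**Theorem 2.** *Let the network be $d$-regular with $d\ge3$ fixed, and let $p\to\infty$ with $pd$ even. The quantity (1.1) equals*

$$R_d=\operatorname{tr}\{\Omega^{-1}g_d(\Omega^{-1/2}S\,\Omega^{-1/2})\}.$$

*(i) There is a sequence $L_p\to\infty$, depending only on $r,T,d$, such that for every $M$,*

$$\limsup_{p\to\infty}\ \sup_{\mathcal P_+(M)}E\mathcal L(\widehat B_{L_p},B)\le R_d .$$

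*(ii) With the infimum taken over all estimators, including those that know $F,\Psi,\Omega$,*

$$\lim_{M\to\infty}\liminf_{p\to\infty}\ \inf_{\widehat B}\sup_{\mathcal P_0(M)}E\mathcal L(\widehat B,B)=R_d .$$

The lower bound uses bounded approximations of independent $N\{0,\sqrt{d-1}\,\Omega^{-1}/(d-2)\}$ loadings. Linked loadings then have correlation $\theta$ with $(d-1)\theta^2=1$, which is the threshold of Kesten and Stigum (1966).

For example, let $r=1$, $\Omega=1$, $\Psi=I$ and $T=5$. Least squares with known factors has risk $0.2$, while $R_{10}\approx0.0999$. In the worst case, ten links per unit are worth five more periods. Since $g_d$ is decreasing, we also have

$$R_d\le\frac{\sqrt{d-1}}{d-2}\operatorname{tr}\Omega^{-1}, \tag{3.2}$$

whatever the fixed noise level and the bound on the loadings.

The Laplacian penalty of Yu et al. (2020) does not have this property, even when it is given the true factors.

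**Proposition 1.** *Let $r=1$, $\Omega=\omega>0$, $G_{ij}\equiv1$, $\Sigma_e=I$ and $\Psi=\sigma^2I$ in Assumption 2, and let the network be $d$-regular with $d\ge3$. Let half of the loadings equal $\omega^{-1/2}$ and half equal $-\omega^{-1/2}$. For any nonrandom $\lambda_p\ge0$, the estimator $\widehat B=\{I+\lambda_p(dI-A)\}^{-1}YF^\top/T$ satisfies*

$$\liminf_{p\to\infty}E\mathcal L(\widehat B,B)\ge(T/\sigma^2+71\omega)^{-1}.$$

By (3.2), for fixed $T,\sigma,\omega$, its risk exceeds the minimax risk by a factor that grows at least like $\sqrt d$.

## 4. Discussion

The results require $\Omega\succ0$ and bounded degrees that are either equal or assigned independently of the loadings. Zhao, Fan and Zhang allow an indefinite $\Omega$ and degree parameters related to the loadings in a dense network, and those cases are not covered here. With unequal degrees, we find the exact risk over $\mathcal P_+$ but only bounds over $\mathcal P_0$. The sequence $L_p$ comes from a diagonal argument, and we give no rate of convergence to the limiting risk.

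---

# Supplementary Material

There are six sections. Section S.1 states the result for unequal degrees, and Section S.2 collects five lemmas. Sections S.3–S.6 prove Theorem 1, Theorem S.1, Theorem 2 and Proposition 1, in that order.

## S.1 Results for More General Degrees

Let $\mathbb T$ be the random tree whose root $o$ has degree law $\pi$, and whose other vertices independently have degree $k$ with probability proportional to $k\pi(k)$. Write $|v|$ for the depth of $v$ and $v^-$ for its parent.

Given a positive semidefinite matrix measure $W$ on $[0,1]$ with moments $\Gamma_\ell$, let $(\beta_v)$ be the centered Gaussian field on $\mathbb T$ with covariance $\Gamma_{\operatorname{dist}(u,v)}$. Let $y_v=F^\top\beta_v+\epsilon_v$, with independent $\epsilon_v\sim N(0,\Psi)$. Define

$$R^{(L)}(W)=E\operatorname{tr}\operatorname{Cov}\{\beta_o\mid\mathbb T,(y_v)_{|v|\le L}\},\qquad R(W)=\lim_{L\to\infty}R^{(L)}(W).$$

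The sequence is decreasing and bounded by $\operatorname{tr}S^{-1}$. For $0<\theta<1$, put $W_\theta=\theta(1-\theta^2)^{-1}\Omega^{-1}\delta_\theta\in\mathcal W$.

**Theorem S.1.** *Suppose Assumption 1 holds, and let $R^*=\sup_{W\in\mathcal W}R(W)$.*

*(i) There is a sequence $L_p\to\infty$, depending only on $r$, $T$ and the degree lists, such that $\limsup_p\sup_{\mathcal P_+(M)}E\mathcal L(\widehat B_{L_p},B)\le R^*$ for every $M$.*

*(ii) We have $\lim_{M\to\infty}\liminf_p\inf_{\widehat B}\sup_{\mathcal P_+(M)}E\mathcal L(\widehat B,B)=R^*$.*

*(iii) The same limit over $\mathcal P_0(M)$ lies between $\sup_\theta R(W_\theta)$ and $R^*$.*

Adding vertices to the tree can only lower $R(W)$. If all degrees lie in $[d_1,d_2]$ with $d_1\ge3$, Section S.5 therefore places both limits in $[R_{d_2},R_{d_1}]$.

## S.2 Notation and Lemmas

Constants and $o(1)$ terms may depend on $M,L,r,T$ and the degree lists. They are uniform over all parameters that satisfy Assumptions 2 and 3. The scaling equations give $w_i/w_j\le\max\kappa/\min\kappa$. Hence the entries of $K$ lie in $[1/M_1,M_1]$, for some $M_1>1$ depending only on $M$.

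In the *pairing model*, unit $i$ has $D_i$ half-edges, and $N=\sum_iD_i$. A perfect matching of the half-edges is drawn with probability proportional to $\prod K_{hh'}$, where half-edges inherit the entries of their units. Every simple graph arises from $\prod_iD_i!$ matchings, so conditioning on simplicity gives (2.2). For a set $V$ of even size, $Z(V)$ denotes the total weight of its perfect matchings.

**Lemma 1.** *Let $K$ be a symmetric matrix on an index set of size $n$, with entries in $[1/M_1,M_1]$ and row means within $\eta_n\to0$ of one. Fix $k\ge1$. Then $Z(V\setminus h)/Z(V\setminus h')\to1$, uniformly over sets $V$ of odd size at least $n-k$ and over $h,h'\in V$.*

**Proof:** We use a contraction in the spirit of Birkhoff (1957). For a positive vector $x$, put $\operatorname{osc}(x)=\max x/\min x$. Let $a,a'$ have entries at least $1/M_1$ and means within $\eta$ of one. Subtracting $1/M_1$ from their entries in $(a-a')^\top x$ gives

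$$\frac{a^\top x}{a'^\top x}-1\le\frac{(1-1/M_1)\{\operatorname{osc}(x)-1\}+2\eta\operatorname{osc}(x)}{1-\eta}. \tag{S2.1}$$

For $h\ne h'$, let $V'=V\setminus\{h,h'\}$ and $x_u=Z(V'\setminus u)$. Summing over the partner of the remaining half-edge gives

$$Z(V\setminus h)=\sum_{u\in V'}K_{h'u}x_u,\qquad Z(V\setminus h')=\sum_{u\in V'}K_{hu}x_u .$$

So every such ratio is at most $M_1^2$. Let $\varrho_k$ be the upper limit of the largest ratio. By (S2.1), $\varrho_k-1\le(1-1/M_1)(\varrho_{k+2}-1)$. Iterating gives $\varrho_k=1$. ∎

**Lemma 2.** *Let the $p\times p$ matrix $K$ satisfy the conditions of Lemma 1, and suppose Assumption 1 holds.*

*(i) An event whose probability tends to zero in the pairing model also has probability tending to zero under (2.2).*

*(ii) Label the root of $\mathbb T$ by a uniform unit. Independently label each child of a vertex labelled $i$ by $j$, with probability proportional to $K_{ij}$. For uniformly bounded functions $\psi$ of a labelled rooted ball of fixed radius, in the pairing model,*

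$$p^{-1}\sum_i\psi(\text{ball around }i)-E\psi(\text{ball around }o)=o_p(1).$$

**Proof:** Call $D$ balanced if $|N^{-1}\sum_jD_jK_{ij}-p^{-1}\sum_jK_{ij}|\le p^{-1/3}$ for all $i$. Write $D_j=\sum_{k=1}^\Delta1\{D_j\ge k\}$ and apply Hoeffding's inequality for sampling without replacement. A union bound shows that $D$ is balanced with probability tending to one.

Given a balanced $D$, the half-edge $h$ is matched to $h'$ with probability proportional to $K_{hh'}$ times the total weight of matchings of the rest. Apply Lemma 1 successively. Any fixed number of disjoint pairs are then all matched with probability

$$\{1+o(1)\}\prod(K_{hh'}/N). \tag{S2.2}$$

For (i), we follow Bollobás (1980). Let $X$ count loops and pairs of parallel edges. Given a balanced $D$, (S2.2) shows that $EX=O(1)$. In the $k$th factorial moment, tuples of vertex-disjoint structures contribute $(EX)^k+o(1)$. Every other tuple has more edges than vertices, so these contribute $O(1/p)$.

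Thus $X$ is asymptotically Poisson along any subsequence on which $EX$ converges, and $\Pr(X=0\mid D)\ge c>0$. The probability of an event under (2.2) is therefore at most $o(1)$ plus $1/c$ times its pairing probability.

For (ii), explore to a fixed depth from two independent uniform roots, matching half-edges in a fixed order. Consider an ordered forest with $n$ vertices, distinct labels $i_v$ and prescribed degrees $d_v$. The event that $D$ is balanced and $D_{i_v}=d_v$ for all $v$ has probability $\prod_v\pi(d_v)+o(1)$. By (S2.2), the forest has probability

$$p^{-2}\prod_v\pi(d_v)\prod_{v\text{ not a root}}\frac{d_vK_{i_{v^-}i_v}}{N}+o(p^{-n}).$$

Up to $o(p^{-n})$, this is its probability under two independent labelled trees, whose labels are distinct with probability $1-o(1)$. There are $O(p^n)$ such forests, so the two laws differ by $o(1)$ in total variation. This determines the first two moments of the average, and Chebyshev's inequality applies. ∎

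Call unit $i$ *tree-like* if its ball $\tau_i$ of radius $2L$ is a tree. Distances within $V_i$ are then tree distances. By Lemma 2, all but $o_p(p)$ units are tree-like. Put $\tilde b_i=b_i-\bar b$.

**Lemma 3.** *Suppose Assumptions 1–3 hold, and let $W$ be the profile. For each rooted tree $\tau$ of depth at most $2L$, let $q_\tau$ be a quadratic form in $(\beta_v,\epsilon_v)_{v\in\tau}$, with uniformly bounded coefficients and invariant under isomorphisms. Then*

$$p^{-1}\sum_{i\text{ tree-like}}q_{\tau_i}\{(\tilde b_j,e_j)_j\}-Eq_{\tau_o}\{(\beta_v,\epsilon_v)_v\}=o_p(1).$$

**Proof:** Given the graph, the sum is a quadratic form in $(J_pB,U)$ with bounded operator norm. Its variance is $O(p)$, so we may replace it by its conditional mean and apply Lemma 2.

Along a path of $\mathbb T$, the labels $I_v$ form a stationary reversible chain with transition matrix $P$. For $\ell=\operatorname{dist}(u,v)$, it follows that

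$$E\tilde b_{I_u}\tilde b_{I_v}^\top=\Gamma_\ell,\qquad Ee_{I_u}e_{I_v}^\top=p^{-1}\operatorname{tr}(P^\ell\Sigma_e)\Psi .$$

The second matrix is $\Psi$ when $\ell=0$. For $\ell\ge1$ it is $O(p^{-1/2})$, because $\|P^\ell\|_F\le M_1$ and $\|\Sigma_e\|_F\le M\sqrt p$. Cross terms have mean zero. ∎

We next construct the priors. Write a nonzero $W\in\mathcal W$ as $\sum_{k=1}^nH_kH_k^\top\delta_{\theta_k}$, with distinct $\theta_k$ and each $H_k$ of full column rank. Put

$$H=(H_1,\dots,H_n),\qquad\Theta=\operatorname{diag}(\theta_kI),\qquad\Lambda=I-\Theta^2,\qquad\Xi=\Theta\Lambda^{-1}.$$

For $1\le\rho\le\infty$, define

$$\nu_\rho(x)=e^{-x^\top\Lambda^{-1}x/2}1\{\|x\|_2\le\rho\},\qquad u_\rho(x)=\int e^{x^\top\Xi x'}\nu_\rho(x')\,dx',\qquad c_\rho=\int u_\rho\nu_\rho,$$

$$m_\rho=u_\rho\nu_\rho/c_\rho,\qquad k_\rho(x,x')=\frac{c_\rho\,e^{x^\top\Xi x'}}{u_\rho(x)u_\rho(x')} .$$

Then $\int k_\rho(x,x')m_\rho(x')\,dx'=1$. So $\prod_vm_\rho(x_v)\prod_{v\ne o}k_\rho(x_v,x_{v^-})$ is a probability density on any finite rooted tree. We call this law the *$\rho$-chain*.

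**Lemma 4.** *(i) In the $\infty$-chain, $x_o\sim N(0,I)$ and $x_v\mid x_{v^-}\sim N(\Theta x_{v^-},\Lambda)$, and $\beta_v=Hx_v$ is the Gaussian field of $W$. On a finite tree, the $\rho$-chain converges to it in total variation. Also $m_\rho\le(c_\infty/c_1)m_\infty$.*

*(ii) Let $\|x_i\|_2\le\rho<\infty$ and $b_i=Hx_i$. Then $\exp(x_i^\top\Xi x_j)=\exp(b_i^\top\Omega b_j)G_{ij}$, where $(B,G)$ satisfies Assumption 3 for some $M$ not depending on $p$ or the $x_i$. If $W=W_\theta$, then $G_{ij}\equiv1$.*

**Proof:** The density proportional to $\nu_\infty(x)\nu_\infty(x')e^{x^\top\Xi x'}$ is that of two standard normal vectors with cross-covariance $\Theta$. Also $H\Theta^\ell H^\top=\Gamma_\ell$. Since $\nu_\rho,u_\rho,c_\rho$ increase to their limits, Scheffé's lemma completes (i).

Inequality (3.1) says that $H\Xi^{-1}H^\top\preceq\Omega^{-1}$. This is equivalent to $\|\Omega^{1/2}H\Xi^{-1/2}\|_2\le1$, and hence to $\Xi\succeq H^\top\Omega H$. So $G_{ij}=\exp\{x_i^\top(\Xi-H^\top\Omega H)x_j\}$ is positive semidefinite by the Schur product theorem. For $W_\theta$, the matrix $\Omega^{1/2}H\Xi^{-1/2}$ is orthogonal, and the exponent vanishes. ∎

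Run the $\rho$-chain on $\mathbb T$ and let $y_v=F^\top Hx_v+\epsilon_v$. Let $\underline R_{L,\rho}$ be the least mean squared error for $Hx_o$ given $\mathbb T$, $(y_v)_{|v|<L}$ and $(x_v)_{|v|=L}$.

**Lemma 5.** *We have $\liminf_{\rho\to\infty}\underline R_{L,\rho}\ge\underline R_{L,\infty}$ and $\lim_{L\to\infty}\underline R_{L,\infty}=R(W)$.*

**Proof:** Fix one of the finitely many trees of depth at most $L$. Let $\zeta$ denote the observed variables and $f_\rho$ the relevant densities. The least error is

$$\frac12\int\|H(x-x')\|_2^2\,\frac{f_\rho(x,\zeta)f_\rho(x',\zeta)}{f_\rho(\zeta)}\,dx\,dx'\,d\zeta .$$

The densities converge in $L^1$ by Lemma 4. Fatou's lemma, applied along almost everywhere convergent subsequences, gives the first claim.

The second claim is a tree version of the stability of the Kalman filter (compare Bougerol, 1993). For $|v|<L$, define $x_v^\top\underline Q_vx_v$ as the minimum, over the values at the descendants of $v$, of

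$$\sum_{u:\,|u|<L}x_u^\top H^\top SHx_u+\sum_{u\ne v:\,|u|\le L}(x_u-\Theta x_{u^-})^\top\Lambda^{-1}(x_u-\Theta x_{u^-}).$$

Both sums run over the subtree rooted at $v$. Define $\overline Q_v$ in the same way, with the values at depth $L$ fixed at zero. The conditional covariance of $x_o$ is $(I+\overline Q_o)^{-1}$ when $(x_v)_{|v|=L}$ is observed, and $(I+\underline Q_o)^{-1}$ when it is not. Setting all descendants to zero shows that $\overline Q_v\preceq CI$, with $C$ independent of $L$.

Suppose $|v|+n<L$. Both matrices at $v$ are obtained from the corresponding matrices $n$ levels below by the same map $\Phi_v$. As a minimum of increasing affine expressions, $\Phi_v$ is increasing and concave in the semidefinite order. We claim that $\Phi_v(0)\succeq\varepsilon\overline Q_v$ for a fixed $\varepsilon\in(0,1)$.

If $v$ has no descendant $n$ levels below, $\Phi_v$ is constant and the claim is immediate. Otherwise, retain only the terms on one descending path. They all vanish only if $H\Theta^\ell x_v=0$ for $0\le\ell<n$. The $\theta_k$ are distinct and the $H_k$ are injective, so the Vandermonde determinant forces $x_v=0$. Hence $\Phi_v(0)\succeq cI$, which proves the claim.

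If $\underline Q\succeq s\overline Q$ holds $n$ levels below $v$, with $0\le s\le1$, then

$$\underline Q_v\succeq\Phi_v(s\overline Q)\succeq s\overline Q_v+(1-s)\Phi_v(0)\succeq\{s+(1-s)\varepsilon\}\overline Q_v .$$

Starting from $s=0$, we obtain $\underline Q_o\succeq s_L\overline Q_o$ with $s_L=1-(1-\varepsilon)^{\lfloor(L-1)/n\rfloor}$. Therefore $s_LR^{(L-1)}(W)\le\underline R_{L,\infty}\le R^{(L-1)}(W)$, and $s_L\to1$. ∎

## S.3 Proof of Theorem 1

**Part I: the inequality.** Centering $B$ and scaling $\kappa$ each multiply $G$ on both sides by a positive diagonal matrix. So $K_{ij}=\exp(\tilde b_i^\top\Omega\tilde b_j)G'_{ij}$ with $G'\succeq0$. The kernel

$$\mathcal K\{(x,i),(x',j)\}=\exp(x^\top\Omega x')\,G'_{ij}$$

is positive semidefinite on $\mathbb R^r\times\{1,\dots,p\}$. In particular $P\succeq0$.

Fix $a\in\mathbb R^r$ and $f\in\mathbb R^p$, and put $g_i=a^\top\tilde b_i$. Evaluate the quadratic form of $\mathcal K$ at the signed measure

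$$\sum_i\Big[f_i\,\delta_{(\tilde b_i,i)}-t^{-1}\big\{\delta_{(\tilde b_i+t\Omega^{-1}a,\,i)}-\delta_{(\tilde b_i,i)}\big\}\Big]$$

and let $t\to0$. In the direction $\Omega^{-1}a$, the derivative of $\mathcal K$ in $x'$ is $(a^\top x)\mathcal K$. The mixed derivative is $\{a^\top\Omega^{-1}a+(a^\top x)(a^\top x')\}\mathcal K$. Thus

$$\sum_{i,j}K_{ij}\big(f_if_j-2f_ig_i+g_ig_j+a^\top\Omega^{-1}a\big)\ge0 .$$

The rows of $K$ have mean one, so this reads

$$p^{-1}\big(2f^\top g-f^\top Pf-g^\top Pg\big)\le a^\top\Omega^{-1}a .$$

If $g$ had a component in the kernel of $P$, the left side would be unbounded in $f$. Hence $W(\{0\})=0$. Taking $f=P^+g$, with $P^+$ the Moore–Penrose inverse, gives (3.1).

Finally, $P$ has positive entries, so its eigenspace at $1$ is spanned by $\mathbf 1$. Therefore $W(\{1\})=0$.

**Part II: the converse.** The zero measure is the profile of $B=0$. Otherwise, draw $x_i$ independently from $m_\rho$ with $\rho<\infty$, and take $(B,G)$ from Lemma 4(ii).

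The matrix $K^0_{ij}=k_\rho(x_i,x_j)$ is a rescaling of $\kappa$. On the ball, $k_\rho$ is continuous and positive, so the uniform law of large numbers makes the row means of $K^0$ uniformly $1+o_p(1)$. Its scaling vector satisfies $w_j/w_i=(K^0w)_i/(K^0w)_j$. By (S2.1), $\operatorname{osc}(w)\to1$, and so $w_i\to1$ uniformly, in probability.

The density $m_\rho$ is symmetric. By the law of large numbers for V-statistics, the $\ell$th moment of the profile converges in probability to $E(Hx_ux_v^\top H^\top)$, for vertices at distance $\ell$ in the $\rho$-chain. By Lemma 4(i) and uniform integrability, this tends to $H\Theta^\ell H^\top$ as $\rho\to\infty$. Convergence of moments implies weak convergence on $[0,1]$, and a diagonal choice of realizations completes the proof. ∎

## S.4 Proof of Theorem S.1

Part I proves the upper bound and Part II the lower bounds. By Lemma 2(i), statements in probability may be proved in the pairing model.

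**Part I.** In Steps I and II we fix $L\ge M$ and compare $\widehat B_L$ with kriging at the true profile $W$. In Step III we maximize over profiles.

**Step I:** Let $C_\ell=F^\top\Gamma_\ell F+1\{\ell=0\}\Psi$. By Lemma 2 and Assumption 1, the number of pairs at distance $\ell\le2L$, divided by $p$, has a positive limit. Also $\bar e=o_p(1)$.

The errors are independent of the graph, so units that are not tree-like contribute $o_p(p)$ to every sum of squares below. Lemma 3 now gives $\widehat C_\ell=C_\ell+o_p(1)$. Hence

$$\widehat\Psi=\Psi+F^\top E_LF+o_p(1),\qquad E_L=\int(1-\theta)^L\,W(d\theta).$$

Since $L\theta(1-\theta)^{L-1}\le1$, we have $(1-\theta)^L\le(\theta^{-1}-\theta)/L$. Theorem 1 gives $0\preceq E_L\preceq\Omega^{-1}/L$.

**Step II:** For a tree-like unit, let $\mathbf C_i=(C_{\operatorname{dist}(j,k)})_{j,k\in V_i}$. Then $\mathbf C_i\succeq I\otimes\Psi\succeq I/L$, so $\widehat{\mathbf C}_i^{-1}=\mathbf C_i^{-1}+o_p(1)$ uniformly in such $i$. Put

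$$t_i=\mathbf C_i^{-1}(F^\top\tilde b_j+e_j)_{j\in V_i},\qquad b_i^\circ=\bar b+\sum_{j\in V_i}\Gamma_{\operatorname{dist}(i,j)}F\,[t_i]_j .$$

Set $b_i^\circ=b_i$ for the other units. The sum defining $b_i^\circ$ is the formula for the conditional mean in the Gaussian field. By Lemma 3,

$$p^{-1}\|B^\circ-B\|_F^2=R^{(L)}(W)+o_p(1),\qquad p^{-1}\sum_{i\text{ tree-like}}\|[t_i]_i\|_2^2\le T\|\Psi^{-1}\|_2+o_p(1).$$

Block $i$ of the equation defining $t_i$ gives $F^\top b_i^\circ=y_i-\Psi[t_i]_i$. Together with Step I, this yields

$$p^{-1}\|\widehat Y-B^\circ F\|_F^2\le T^3\|\Omega^{-1}\|_2^2\|\Psi^{-1}\|_2\,L^{-2}+o_p(1).$$

The matrix $B^\circ F$ has rank at most $r$, so $\|\widehat B\widehat F-B^\circ F\|_F\le2\|\widehat Y-B^\circ F\|_F$. Moreover $\|\widehat FF^\top/T\|_2\le1$. With $\|\cdot\|_*$ the nuclear norm, it follows that

$$p\,\mathcal L(\widehat B,B)=\|\widehat B\|_F^2+\|B\|_F^2-2\|B^\top\widehat B\|_*\le T^{-1}\|\widehat B\widehat F-BF\|_F^2 .$$

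The final projection cannot increase the loss, and it bounds the loss by $4L^2$. Consequently

$$E\mathcal L(\widehat B_L,B)\le R^{(L)}(W)+c_0/L+o(1), \tag{S4.1}$$

where $c_0$ depends only on $T,\Psi,\Omega$.

The $o(1)$ term is uniform over all parameters that satisfy Assumptions 2 and 3 with $M=L$. Choose $L_p\to\infty$ so slowly that this term, at $M=L=L_p$, still tends to zero.

**Step III:** Fix $M$. We have $\|P\|_F\le M_1$ and $P_{ij}\ge1/(pM_1)$. Each profile therefore has these four properties:

- it is supported in $[0,1-1/M_1]$;
- its total mass has trace at most $M^2$;
- for every $\varepsilon>0$, it has at most $M_1^2/\varepsilon^2$ support points in $(\varepsilon,1]$;
- it satisfies (3.1), with the integrand read as $+\infty$ at zero.

The set $\mathcal W_M$ of measures with these properties is weakly compact. The functions $R^{(L)}$ are continuous on it and decrease to $R$. Taking a convergent subsequence of their maximizers gives

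$$\lim_{L\to\infty}\max_{\mathcal W_M}R^{(L)}\le\sup_{\mathcal W_M}R .$$

For $W\in\mathcal W_M$, its restriction $W^\varepsilon$ to $(\varepsilon,1)$ belongs to $\mathcal W$. Let $\boldsymbol\Gamma$ be the covariance matrix of $(\beta_v)_{|v|\le L}$. Then

$$R^{(L)}(W)=E\operatorname{tr}\big\{S^{-1}-S^{-1}[(\boldsymbol\Gamma+I\otimes S^{-1})^{-1}]_{oo}S^{-1}\big\}.$$

This is Lipschitz in $\boldsymbol\Gamma$ for the operator norm, uniformly in $L$. For $\varepsilon<1/(2\Delta)$, passing from $W$ to $W^\varepsilon$ changes $\boldsymbol\Gamma$ in that norm by at most $\|W([0,\varepsilon])\|_2\sum_{\ell\ge0}(\Delta\varepsilon)^\ell$. By (3.1), this is $O(\varepsilon)$.

Hence $R(W)\le R^*+O(\varepsilon)$. Letting $\varepsilon\to0$ and using (S4.1) proves (i).

**Part II.** Fix a nonzero $W\in\mathcal W$, a radius $L$ and $\rho<\infty$. Take Gaussian errors with $\Sigma_e=I$. Draw $x_i$ independently from $m_\rho$, and take $(B,G)$ from Lemma 4(ii). For large $M$, this is a prior on $\mathcal P_+(M)$, and on $\mathcal P_0(M)$ when $W=W_\theta$. We use the equivalent weights $k_\rho(x_i,x_j)$.

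Let $\widehat B$ be any estimator, extended by zero to graphs that are not simple. After a projection that cannot increase its loss, we may assume $\|\widehat B\|_F\le M\sqrt p$.

**Step I:** Given $D$, the joint density of $x$, the matching and $Y$ is

$$Z(x)^{-1}\prod_jm_\rho(x_j)f(y_j\mid x_j)\prod_{\text{edges }jl}k_\rho(x_j,x_l), \tag{S4.2}$$

where $Z(x)$ is the total weight of all matchings and $f(\cdot\mid x)$ is the $N(F^\top Hx,\Psi)$ density.

By the uniform law of large numbers, there are events $\mathcal B_p$ with $\Pr(\mathcal B_p)\to1$ and the following property. On $\mathcal B_p$, both $p^{-1}\sum_jk_\rho(x,x_j)$ and $N^{-1}\sum_jD_jk_\rho(x,x_j)$ are $1+o(1)$, uniformly in $\|x\|_2\le\rho$. In particular, with probability tending to one, Lemma 2 applies conditionally on the $x_j$.

On $\mathcal B_p$, changing a bounded number of the $x_j$ within the ball multiplies $Z(x)$ by $1+o(1)$, uniformly. To see this, change one half-edge at a time. Adjoin a copy of it that carries the new value, and apply Lemma 1 to the resulting $N+1$ half-edges.

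Let $\mathcal G_i$ be generated by $D$, the matching, $Y$, and all $x_j$ with $\operatorname{dist}(i,j)\ge L$. Let $\check b_i$ be the conditional mean of $b_i$ given $\mathcal G_i$, computed from (S4.2) with the factor $Z(x)^{-1}$ omitted. Put $\xi_i=b_i-\check b_i$. Then $\check b_i$ is bounded and depends only on the ball of radius $L$ around $i$. Moreover,

$$\max_i\|E(\xi_i\mid\mathcal G_i)\|_2=o(1)\quad\text{on }\mathcal B_p . \tag{S4.3}$$

**Step II:** Let $a_i$ be a fixed coordinate of $\widehat b_i$ or of $\check b_i$, and let $\xi_i'$ be a fixed coordinate of $\xi_i$. Note that $\sum_ia_i^2=O(p)$. Expand $E(p^{-1}\sum_ia_i\xi_i')^2$ as a sum over pairs $(i,j)$.

Pairs at distance at most $2L$ contribute $O(1/p)$, because the degrees are bounded. For every other pair, $a_ia_j\xi_j'$ is $\mathcal G_i$-measurable, so these pairs contribute $o(1)$ by (S4.3).

Thus $p^{-1}\sum_i\widehat b_i\xi_i^\top$ and $p^{-1}\sum_i\check b_i\xi_i^\top$ are both $o_p(1)$, uniformly over estimators. Expanding $\|(O^\top\widehat b_i-\check b_i)-\xi_i\|_2^2$, simultaneously for all orthogonal $O$, gives

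$$\mathcal L(\widehat B,B)\ge p^{-1}\sum_i\|\xi_i\|_2^2-o_p(1).$$

**Step III:** For a tree-like unit, $\check b_i$ is exactly the optimal predictor in the definition of $\underline R_{L,\rho}$. Given $x$ and the graph, $p^{-1}\sum_i\|\xi_i\|_2^2$ has variance $O(1/p)$.

By Lemma 2(ii), its conditional mean differs by $o_p(1)$ from an expectation over the labelled tree. Up to $o_p(1)$, that expectation is a finite combination of bounded V-statistics in $x_1,\dots,x_p$, and it converges to $\underline R_{L,\rho}$. Therefore $\mathcal L(\widehat B,B)\ge\underline R_{L,\rho}-o_p(1)$, also under (2.2).

For all large $M$, the lower limit of the minimax risk is thus at least $\underline R_{L,\rho}$. Let $M$, then $\rho$, then $L$ tend to infinity. Lemma 5 gives the lower bound $R(W)$. Maximizing over $\mathcal W$, or over the $W_\theta$, and using (i) proves (ii) and (iii). ∎

## S.5 Proof of Theorem 2

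Now $\mathbb T$ is the $d$-regular tree, with adjacency operator $\mathbb A$. Its spectral measure $\mu_d$ at the root is supported on $[-z_0,z_0]$. For $z\ge z_0$ it satisfies (Kesten, 1959; McKay, 1981)

$$\int\frac{\mu_d(dx)}{z-x}=\frac{2(d-1)}{(d-2)z+d\sqrt{z^2-z_0^2}}=g_d(z-z_0)<\infty . \tag{S5.1}$$

Diagonalizing $\Omega^{-1/2}S\,\Omega^{-1/2}$ gives the stated form of $R_d$. By Theorem S.1, it remains to show that $R(W)\le R_d$ on $\mathcal W$, with equality at $W_{\theta_0}$ for $\theta_0=(d-1)^{-1/2}$.

**Step I:** Put $z_\theta=\theta^{-1}+(d-1)\theta$. Then $z_\theta\ge z_0$, with equality only at $\theta_0$. The kernel $\mathbb K_\theta=(\theta^{\operatorname{dist}(u,v)})$ satisfies

$$(z_\theta I-\mathbb A)\mathbb K_\theta=\mathbb K_\theta(z_\theta I-\mathbb A)=(\theta^{-1}-\theta)I .$$

For a polynomial $q$, division by $z_\theta-x$ therefore gives

$$[q(\mathbb A)\mathbb K_\theta]_{oo}=q(z_\theta)+(\theta^{-1}-\theta)\int\frac{q(x)-q(z_\theta)}{z_\theta-x}\,\mu_d(dx)=:\mathcal I_\theta(q).$$

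By (S5.1), $\mathcal I_\theta$ extends to a bounded functional on the continuous functions on $[-z_0,z_\theta]$.

Let $W\in\mathcal W$, and put $X_v=S^{-1}F\Psi^{-1}y_v$. This is $\beta_v$ plus independent noise of covariance $S^{-1}$. For a matrix polynomial $\phi(x)=\sum_k\phi_kx^k$, the predictor $\sum_k\phi_k(\mathbb A^kX)_o$ uses a finite ball. Its mean squared error gives

$$R(W)\le\sum_\theta\mathcal I_\theta\big[\operatorname{tr}\{(I-\phi)W(\{\theta\})(I-\phi)^\top\}\big]+\int\operatorname{tr}(\phi S^{-1}\phi^\top)\,d\mu_d .$$

By the Weierstrass theorem, the same bound holds for every continuous $\phi$. Choose

$$s=\max(z_0-x,0),\qquad Q=(S+s\Omega)^{-1},\qquad\phi=QS .$$

Then $I-\phi=sQ\Omega$ vanishes at every $z_\theta$. For $x<z_0$, inequality (3.1) gives

$$\sum_\theta\frac{(\theta^{-1}-\theta)W(\{\theta\})}{z_\theta-x}\preceq\frac{\Omega^{-1}}{s}.$$

It follows that

$$R(W)\le\int\operatorname{tr}(sQ\Omega Q+QSQ)\,d\mu_d=\int\operatorname{tr}Q\,d\mu_d=R_d .$$

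**Step II:** Take $W=W_{\theta_0}$, and let $\mathbb A_L$ be the restriction of $\mathbb A$ to $\{|v|<L\}$. Expand the density of the $\infty$-chain. Given the values at depth $L$, the vector $(\beta_v)_{|v|<L}$ has precision matrix $(z_0I-\mathbb A_L)\otimes\Omega$. The observations add $I\otimes S$.

Hence $\underline R_{L,\infty}$ is the integral (1.1), with $\mu_d$ replaced by the spectral measure of $\mathbb A_L$ at $o$. That measure is supported on $[-z_0,z_0]$, and each of its moments agrees with that of $\mu_d$ for large $L$. So $\underline R_{L,\infty}\to R_d$, and Lemma 5 gives $R(W_{\theta_0})=R_d$. ∎

## S.6 Proof of Proposition 1

Write $b$ for the loading vector, $t=T/\sigma^2$ and $\theta=\tanh1$. The entries of $K$ are $e^{\pm1}/\cosh1$, so $Pb=\theta b$. By Lemma 2,

$$b^\top(dI-A)b=pd(1-\theta)/\omega+o_p(p).$$

Let $Q=\{I+\lambda_p(dI-A)\}^{-1}$ and $a=(1+2d\lambda_p)^{-1}$. The eigenvalues of $Q$ lie in $[a,1]$, and $I-Q=\lambda_pQ(dI-A)$. Therefore

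$$\frac{\|(I-Q)b\|_2^2}{p}\ge\frac{(\lambda_pa)^2\{b^\top(dI-A)b\}^2}{p\|b\|_2^2}=\frac{(1-a)^2(1-\theta)^2}{4\omega}+o_p(1).$$

The variance contributes at least $a^2/t$. Since $b^\top Qb\ge0$, the negative part of $b^\top\widehat B$ has mean $O(\sqrt p)$. So minimizing over the sign changes the risk by $o(1)$.

The minimum over $a$ of $a^2/t+(1-a)^2(1-\theta)^2/(4\omega)$ is $\{t+4\omega/(1-\theta)^2\}^{-1}$. Finally, $4/(1-\tanh1)^2<71$. ∎

## References

Backhausz, Á. and B. Virág (2017). Spectral measures of factor of i.i.d. processes on vertex-transitive graphs. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 53*, 2260–2278.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society 85*, 219–227.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics 1*, 311–316.

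Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization 31*, 942–959.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*, 1281–1304.

Cressie, N. (1993). *Statistics for Spatial Data*. Wiley.

Deshpande, Y., A. Montanari, E. Mossel, and S. Sen (2018). Contextual stochastic block models. arXiv:1807.09596.

Fröhlich, J., B. Simon, and T. Spencer (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Communications in Mathematical Physics 50*, 79–95.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica 85*, 1033–1063.

Hoff, P. D., A. E. Raftery, and M. S. Handcock (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association 97*, 1090–1098.

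Kesten, H. (1959). Symmetric random walks on groups. *Transactions of the American Mathematical Society 92*, 336–354.

Kesten, H. and B. P. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics 37*, 1463–1481.

Kirichenko, A. and H. van Zanten (2018). Minimax lower bounds for function estimation on graphs. *Electronic Journal of Statistics 12*, 651–666.

Lu, C. and S. Sen (2020). Contextual stochastic block model: Sharp thresholds and contiguity. arXiv:2011.09841.

Ma, Z., Z. Ma, and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research 21*.

McKay, B. D. (1981). The expected eigenvalue distribution of a large regular graph. *Linear Algebra and its Applications 40*, 203–216.

Mossel, E., J. Neeman, and A. Sly (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability 26*, 2211–2256.

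Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission 16*, 120–133.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics 35*, 876–879.

Yu, L., Y. He, X. Zhang, and J. Zhu (2020). Network-assisted estimation for large-dimensional factor model with guaranteed convergence rate improvement. arXiv:2001.10955.

Yu, Q. and Y. Polyanskiy (2022). Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.

Zhang, X., G. Xu, and J. Zhu (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika 109*, 707–720.

Zhao, Y., X. Fan, and B. Zhang (n.d.). Network assisted approximate factor model estimation. Supplementary material.
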